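\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\CP}{\mathrm{CP}_d}
\newcommand{\Sd}{\mathrm{S}^d(\mathbb{R}^2)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{The Distance to Completely Positive Binary Tensors}
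\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Complete positivity of a binary tensor is decided by two linear matrix
inequalities. This paper studies how far a tensor of order $d$ can be from
the completely positive cone when they are violated only slightly. The usual
interior point argument loses a factor that is exponential in $d$. We show
that, in the complex spectral norm, the distance is at most a constant times
$\sqrt d$ times the modulus of the most negative eigenvalue, and that the
order $\sqrt d$ is optimal. For the Hilbert-Schmidt norm, we determine the
optimal factor up to $(\log d)^2$. The main tool is a way of writing any
nonnegative univariate polynomial as a sum of squares that has almost no
cancellation in the complex plane. We also give an eigenvalue iteration for
cp-approximation, whose rate of convergence depends polynomially on $d$.
\end{abstract}

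\maketitle

\section{Introduction}

Let $d\ge2$, and let $\Sd$ be the space of real symmetric tensors of order $d$
and dimension two. Its elements are called {\it binary tensors}. For
$\mA\in\Sd$, denote by $a_k$ the entry that has exactly $k$ indices equal to
$2$. We identify $\mA$ with the form
\[
\mA(x)=\sum_{k=0}^d\binom dk a_k\,x_1^{d-k}x_2^k .
\]
The sums of tensors $v^{\otimes d}$ with $v\in\re^2_+$ are the
{\it completely positive} (CP) tensors. They form a closed convex cone $\CP$.
Let $\Sp$ be the unit sphere of $\cx^2$. The {\it Hilbert-Schmidt norm} and
the (complex) {\it spectral norm} of $\mA$ are
\[
\|\mA\|=\Big(\sum_{k=0}^d\binom dk a_k^2\Big)^{1/2},\qquad
\|\mA\|_\sigma=\max_{v\in\Sp}|\mA(v)| .
\]
The distances from $\mA$ to $\CP$ in these norms are denoted by $\dist(\mA)$
and $\dist_\sigma(\mA)$.

Using the univariate truncated moment problem \cite{CF91}, Fan, Nie and Zhou
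\cite{FNZ} proved that $\mA$ is CP exactly when two Hankel matrices are
positive semidefinite. Let $G=\{1,x_1x_2\}$ if $d$ is even, and
$G=\{x_1,x_2\}$ if $d$ is odd. In orthonormal bases, the two matrices are
\begin{equation}\label{eq:M}
M_g(\mA)=\left(\sqrt{\binom mj\binom mk}\;a_{j+k+e}\right)_{0\le j,k\le m}
\qquad(g\in G),
\end{equation}
where $m=m_g:=(d-\deg g)/2$ and $e$ is the degree of $g$ in $x_2$. Their
nonzero eigenvalues are those of the square flattenings of $\mA$ and of its
slice $\mA_{12\ast\cdots\ast}$ (for even $d$), or of the slices
$\mA_{1\ast\cdots\ast}$ and $\mA_{2\ast\cdots\ast}$ (for odd $d$). Write
$M=M_+-M_-$ for the decomposition of a symmetric matrix into its positive and
negative parts. The violation of the two inequalities is measured by
\[
\eps(\mA)=\max_{g\in G}\|M_g(\mA)_-\|_{\rm op},\qquad
\eta(\mA)=\Big(\sum_{g\in G}\|M_g(\mA)_-\|_F^2\Big)^{1/2},
\]
in the operator norm and the Frobenius norm respectively. When $\mA$ is not
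CP, its nearest cp-approximation is found in \cite{FNZ} by a semidefinite
program. The size of the violation plays no role there.

An estimate of the distance in terms of the violation is called an
{\it error bound}. We refer to Robinson \cite{Rob75} for strictly feasible
convex systems, to Sturm \cite{Sturm} for general linear matrix inequalities,
and to \cite{BB96,DLW} for applications to projection methods. Since $\CP$ has
interior points, this theory gives $\dist(\mA)\le\kappa_d\,\eps(\mA)$ for some
$\kappa_d$. The argument adds a multiple of a fixed interior point to $\mA$.
For even $d$, its constant is at least $\binom{d}{d/2}^{1/2}$, whichever point
is used (Example~\ref{ex:slater}). This reflects the exponential
ill-conditioning of positive definite Hankel matrices \cite{Beck}. For the same
reason, arbitrary precision arithmetic is used in the recent work
\cite{Abbott} on projecting noisy data to moment cones.

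By duality, an error bound amounts to a bound on the size of sum of squares
certificates. For univariate polynomials, the bit size of such certificates is
studied in \cite{BDT,DP,MSS}. Bit size estimates allow the squares to be
exponentially larger than their sum. The closest analytic results that we know
are the weak factorization in Fock spaces of Janson, Peetre and Rochberg
\cite{JPR}, and the splitting of an entire function into two factors of nearly
equal modulus by Yulmukhametov \cite{Yul}. Neither of them concerns sums of
real squares.

If a binary tensor almost passes the test of \cite{FNZ}, must it be almost CP,
even when its order is large? What is the best constant? We have not found
these questions, or any subexponential bound, in the literature. We prove that
\begin{align}
\tfrac12\,\eps(\mA)&\le\dist_\sigma(\mA)\le C\sqrt d\;\eps(\mA),
\label{eq:main1}\\
\tfrac1{\sqrt2}\,\eta(\mA)&\le\dist(\mA)\le C\sqrt d\,(\log d)^2\,\eta(\mA)
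\label{eq:main2}
\end{align}
for all $d\ge2$ and all $\mA\in\Sd$. Here and below, $C$ and $c$ are positive
absolute constants that may change from line to line. In neither upper bound
can the factor be of smaller order than $\sqrt d$. So \eqref{eq:main1} is
sharp, and \eqref{eq:main2} is sharp up to the logarithms. Both come from the
following fact. Every nonnegative real polynomial $P$ is a sum of squares of
real polynomials $q_j$ such that, in the upper half-plane,
\[
\sum_j|q_j(z)|^2\le 5\,|P(z)|/\rho(z),
\]
where $\rho(z)$ is the pseudohyperbolic distance from $z$ to the zeros of $P$.

Section~\ref{sc:pre} collects basic facts about binary forms.
Section~\ref{sc:sos} constructs the sums of squares. In Section~\ref{sc:dist},
we prove \eqref{eq:main1} and \eqref{eq:main2}. Section~\ref{sc:alg} gives an
algorithm for cp-approximation. The examples, including the one that proves
sharpness, are in Section~\ref{sc:ex}. Some remaining questions are stated in
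Section~\ref{sc:con}.

\section{Preliminaries}\label{sc:pre}

\subsection{Binary forms and the two matrices}

Let $\nu$ be the uniform probability measure on $\Sp$. For complex forms
$f=\sum f_kx_1^{m-k}x_2^k$ and $h=\sum h_kx_1^{m-k}x_2^k$, the Bombieri inner
product is
\begin{equation}\label{eq:ip}
\ip fh=\sum_{k=0}^m\binom mk^{-1}f_k\overline{h_k}
=(m+1)\int f\,\overline h\,d\nu .
\end{equation}
It is unitarily invariant, and it induces the Hilbert-Schmidt norm. Its
reproducing kernel is $(u^*v)^m$, so that
\begin{equation}\label{eq:rep}
f(v)=(m+1)\int f(u)\,(u^*v)^m\,d\nu(u),\qquad |f(v)|\le\|f\|\qquad(v\in\Sp).
\end{equation}
The chordal distance between $u,v\in\Sp$ is
\[
\chi(u,v)=|u_1v_2-u_2v_1|=\sqrt{1-|u^*v|^2}.
\]
It satisfies the triangle inequality. For each $u$, the function
$\chi(u,\cdot)^2$ is uniformly distributed on $[0,1]$ under $\nu$. Note that
$|v_1|$ and $|v_2|$ are the distances from $v$ to $(0,1)$ and $(1,0)$.

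For a real form $p$ of degree $d$ and $v\in\re^2$, we have
$\ip p{v^{\otimes d}}=p(v)$. Hence the dual cone of $\CP$ consists of the
{\it copositive} forms, i.e., those that are nonnegative on $\re_+^2$. In the
orthonormal basis $\binom mj^{1/2}x_1^{m-j}x_2^j$, the matrix \eqref{eq:M}
represents the quadratic form
\[
f\mapsto\ip{gf^2}{\mA}
\]
on real forms of degree $m=m_g$. The matrices $H_1,H_2,H_3,H_4$ of \cite{FNZ}
represent the same quadratic forms, for $g=1,x_1x_2,x_2,x_1$, in the basis
$(x_1+x_2)^{m-j}x_2^j$. Their criterion therefore reads as follows.

\begin{theorem}[\cite{FNZ}]\label{thm:FNZ}
A tensor $\mA\in\Sd$ is CP if and only if $M_g(\mA)\succeq0$ for both
$g\in G$.
\end{theorem}

\begin{lemma}\label{lem:easy}
For every $\mB\in\Sd$, we have $\|M_g(\mB)\|_{\rm op}\le2\|\mB\|_\sigma$ and
$\sum_g\|M_g(\mB)\|_F^2\le2\|\mB\|^2$. Consequently, the lower bounds in
\eqref{eq:main1} and \eqref{eq:main2} hold.
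\end{lemma}

\begin{proof}
By \eqref{eq:ip},
\[
|\ip{gf^2}\mB|\le\frac{d+1}{m_g+1}\max_\Sp|g|\,\|\mB\|_\sigma\|f\|^2
\le2\|\mB\|_\sigma\|f\|^2,
\]
where we use $|x_1x_2|\le1/2$ on $\Sp$. By Vandermonde's identity,
$\|M_g(\mB)\|_F$ is the Hilbert-Schmidt norm of $\mB$ or of one of its slices,
so it is at most $\|\mB\|$. In both matrix norms, the norm of $M_-$ is the
distance from $M$ to the positive semidefinite cone. The last claim follows by
taking $\mB=\mA-\mX$ with $\mX\in\CP$.
\end{proof}

\subsection{Two estimates}

For a nonzero form $p$ of degree $d$ and $v\in\Sp$, denote
\[
\|p\|_1=(d+1)\int|p|\,d\nu,\qquad
\chi_p(v)=\min\{\chi(u,v):u\in\Sp,\ p(u)=0\},
\]
\[
p^\sharp(v)=(d+1)\int|p(u)|\,e^{-d\chi(u,v)^2/16}\,d\nu(u).
\]

\begin{lemma}\label{lem:sharp}
The function $p^\sharp$ has the following properties:
\begin{itemize}
\item[(i)] $\|p^\sharp\|_{L^r(\nu)}\le24\|p\|_{L^r(\nu)}$ for
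$1\le r\le\infty$.
\item[(ii)] $|p(v)|\le C\min\{1,\sqrt d\,\chi_p(v)\}\,p^\sharp(v)$ for all
$v\in\Sp$.
\item[(iii)] $\int p^\sharp(v)\,|v_1v_2|^{-1}d\nu(v)\le C\sqrt d\int|p|\,d\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The kernel $(d+1)e^{-d\chi^2/16}$ is symmetric, and its integral in either
variable is at most $16(d+1)/d\le24$. The claim follows from Schur's test.

(ii) Since $|u^*v|^d\le e^{-d\chi(u,v)^2/2}$, \eqref{eq:rep} gives
$|p|\le p^\sharp$. It remains to consider $\chi_p(v)\le d^{-1/2}$. After a
change of phase, a nearest zero of $p$ is $\gamma(\theta_0)$, where
$\gamma(\theta)=v\cos\theta+w\sin\theta$, the vector $w\in\Sp$ is orthogonal
to $v$, and $\theta_0=\arcsin\chi_p(v)$. For $0\le\theta\le\theta_0$ and
$u\in\Sp$, let $\delta=\chi(u,\gamma(\theta))$. Then
$|u^*\gamma'(\theta)|=\delta$ and $\chi(u,v)^2\le2\delta^2+2/d$. So
\[
\big|\partial_\theta(u^*\gamma(\theta))^d\big|
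\le d\delta\,e^{-d\delta^2/4}\le C\sqrt d\,e^{-d\delta^2/8}
\le C\sqrt d\,e^{-d\chi(u,v)^2/16}.
\]
By \eqref{eq:rep}, $|\partial_\theta\,p(\gamma(\theta))|\le
C\sqrt d\,p^\sharp(v)$. Integrating over $[0,\theta_0]$ gives (ii).

(iii) We have $|v_1v_2|^{-1}\le|v_1|^{-1}+|v_2|^{-1}$. Splitting the sphere at
$|v_j|=d^{-1/2}$, we get for each $u$
\[
(d+1)\int e^{-d\chi(u,v)^2/16}\,|v_j|^{-1}d\nu(v)
\le24\sqrt d+(d+1)\int_0^{1/d}s^{-1/2}ds\le C\sqrt d .
\]
Then (iii) follows from Fubini's theorem.
\end{proof}

The next result is a weak form of the bound of Carl and Pajor for Gelfand
numbers of operators from $\ell_1^N$ to a Hilbert space. It is needed only for
\eqref{eq:main2}.

\begin{theorem}[\cite{CP88}]\label{thm:CP}
Let $\Psi_1,\ldots,\Psi_N$ $(N\ge2)$ be vectors of norm at most $\beta$ in a
complex Hilbert space, and let $1\le n\le N$. There is a subspace
$L\subseteq\cx^N$ of codimension less than $n$ such that
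\[
\Big\|\sum_kb_k\Psi_k\Big\|\le C\beta\sqrt{\frac{\log N}{n}}\sum_k|b_k|
\qquad(b\in L).
\]
\end{theorem}

The complex case follows from the real one: apply the latter to the $2N$
vectors $\Psi_k,\ii\Psi_k$, and replace the resulting real subspace $L$ by
$L\cap\ii L$.

\section{Sums of squares without cancellation}\label{sc:sos}

If $P=\sum q_j^2$ with real polynomials $q_j$, then each $q_j^2$ is at most
$P$ on the real line. At nonreal points, the squares can be exponentially
larger than $|P|$. This matters because the norm \eqref{eq:ip} is an integral
over complex points. In this section we choose the squares so that this does
not happen.

\subsection{The case of the real line}

A nonnegative real polynomial of degree $2n\ge2$ is a positive multiple of
$\prod_{k=1}^n(z-\alpha_k)(z-\overline{\alpha_k})$, with $\IM\alpha_k\ge0$.
For $\IM z>0$, let
\[
\rho(z)=\min_k\frac{|z-\alpha_k|}{|\overline z-\alpha_k|}\in[0,1].
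\]

\begin{theorem}\label{thm:sos}
Let $P$ be a nonnegative real polynomial of degree $2n\ge2$. There are real
polynomials $q_0,\ldots,q_n$ of degree at most $n$ such that $P=\sum_jq_j^2$
and the following properties hold:
\begin{itemize}
\item[(i)] Suppose all zeros of $P$ are simple. If $q=\sum_j\zeta_jq_j$ for a
real unit vector $\zeta$, then for all $x\in\re$ and $y>0$
\begin{equation}\label{eq:res}
\sum_{k=1}^n\frac{|q(\alpha_k)|^2}{|P'(\alpha_k)|}\cdot
\frac{y}{|\alpha_k-x|^2+y^2}\le\frac34 .
\end{equation}
\item[(ii)] For $\IM z>0$, we have $\rho(z)\sum_j|q_j(z)|^2\le5\,|P(z)|$.
\end{itemize}
\end{theorem}

We obtain the Gram matrix from a pair of complementary isotropic subspaces.
This is in the spirit of the correspondence between spectral factorizations
and Riccati inequalities \cite{Wil71}. The estimates come from the particular
subspace $W$ chosen below.

\begin{proof}
We may assume that $P$ is monic. First suppose its zeros are simple, so that
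all $\IM\alpha_k>0$. Fix square roots of the numbers $\ii P'(\alpha_k)$. For
real polynomials $\phi,\psi$, define $\xi(\phi)\in\cx^n$ by
$\xi_k(\phi)=\phi(\alpha_k)/\sqrt{\ii P'(\alpha_k)}$, and let
\[
[\phi,\psi]:=\sum_{P(\alpha)=0}\frac{\phi(\alpha)\psi(\alpha)}{P'(\alpha)}
=-2\IM\sum_{k=1}^n\xi_k(\phi)\xi_k(\psi).
\]
Let $V$ be the space of real polynomials of degree less than $2n$. The map
$\xi:V\to\cx^n$ is a real linear bijection, so $[\cdot,\cdot]$ is
nondegenerate on $V$. If $\deg(\phi\psi)<2n$, then $[\phi,\psi]$ is the
coefficient of $z^{2n-1}$ in $\phi\psi$, by Lagrange interpolation. Hence the
bilinear form vanishes on each of the $n$-dimensional subspaces
\[
U=\{f\in V:\deg f<n\},\qquad W=\{h\in V:\xi(h)\in\re^n\}.
\]
For $f\in U$, the residue theorem gives
$0\le\int_\re f^2/P=-2\pi\sum_k\xi_k(f)^2$. Therefore, in the Euclidean norm,
\begin{equation}\label{eq:angle}
\|\RE\xi(f)\|\le\|\IM\xi(f)\|\qquad(f\in U).
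\end{equation}
In particular, $V=U\oplus W$. Choose bases $f_1,\ldots,f_n$ of $U$ and
$h_1,\ldots,h_n$ of $W$ with $[f_j,h_k]=\delta_{jk}$. Each $\phi\in V$ then
splits as
\begin{equation}\label{eq:split}
\phi=f+h,\qquad f=\sum_k[\phi,h_k]f_k\in U,\qquad h=\sum_k[\phi,f_k]h_k\in W.
\end{equation}

We have the identity
\[
\frac{P(z)-P(w)}{z-w}=\sum_k\big(f_k(z)h_k(w)+h_k(z)f_k(w)\big).
\]
Indeed, both sides lie in $V\otimes V$, and pairing either side with
$\phi\in V$ in the variable $w$ gives $\phi(z)$. For the left side this is
Lagrange interpolation, and for the right side it is \eqref{eq:split}. So we
can define
\[
K(z,w):=P(w)+(z-w)\sum_kf_k(z)h_k(w)=P(z)+(w-z)\sum_kf_k(w)h_k(z).
\]
The two expressions show that $K$ is symmetric, has degree at most $n$ in each
variable, and satisfies $K(z,z)=P(z)$. Let $K[\phi]$ be the number obtained by
applying $[\phi,\cdot]$ to $K$ in both variables. Since $[\phi,P]=0$,
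\eqref{eq:split} gives
\begin{equation}\label{eq:Kphi}
K[\phi]=[z\phi,f-h]=[zf,f]-[zh,h].
\end{equation}
Here $[zf,f]$ is the square of the coefficient of $z^{n-1}$ in $f$, and
\[
-[zh,h]=2\sum_k(\IM\alpha_k)\,\xi_k(h)^2\ge0 .
\]
Thus $K[\phi]\ge0$. Every linear functional on $V$ is of the form
$[\phi,\cdot]$, so the coefficient matrix of $K$ is positive semidefinite.
Factoring it, we get $K(z,w)=\sum_{j=0}^nq_j(z)q_j(w)$ with real $q_j$ of
degree at most $n$. Then $P=\sum_jq_j^2$ and $K[\phi]=\sum_j[\phi,q_j]^2$.

(i) In \eqref{eq:split} we have $\IM\xi(f)=\IM\xi(\phi)$. Hence
$\xi(f-h)=2\RE\xi(f)-\overline{\xi(\phi)}$, and \eqref{eq:angle} gives
$\|\xi(f-h)\|\le3\|\xi(\phi)\|$. Since $[\phi,f-h]=[f,f]-[h,h]=0$, we may
replace $z\phi$ by $(z-x)\phi$ in \eqref{eq:Kphi}. With
$w_k=|\alpha_k-x|^2+y^2$, it follows that
\[
[\phi,q]^2\le K[\phi]\le6\,\|\xi((z-x)\phi)\|\,\|\xi(\phi)\|
\le\frac3y\sum_kw_k|\xi_k(\phi)|^2 .
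\]
Choose $\phi\in V$ with $\xi_k(\phi)=-\ii\,\overline{\xi_k(q)}/w_k$, and let
$S=\sum_k|\xi_k(q)|^2/w_k$. The inequality becomes $4S^2\le3S/y$, which
gives \eqref{eq:res}.

(ii) Let $z=x+\ii y$ with $y>0$. We may assume $P(z)\ne0$, since otherwise
$\rho(z)=0$. For $q$ as in (i), the rational function $F=q^2/P$ is bounded at
infinity, and $0\le F\le1$ on $\re$. By the residue theorem,
\[
F(z)=\frac1\pi\int_\re\frac{y\,F(t)}{|t-z|^2}\,dt
-2\ii\sum_k\frac{q(\alpha_k)^2}{P'(\alpha_k)}\cdot
\frac{y}{(\alpha_k-z)(\alpha_k-\overline z)} .
\]
Note that $|\alpha_k-z||\alpha_k-\overline z|\ge
\rho(z)|\alpha_k-\overline z|^2\ge\rho(z)w_k$. So \eqref{eq:res} implies
\[
|F(z)|\le1+\frac{3}{2\rho(z)}\le\frac5{2\rho(z)} .
\]
Take $\zeta$ parallel to the real part of the vector $(q_j(z))_j$, and then to
its imaginary part. Each part has squared norm at most $5|P(z)|/(2\rho(z))$,
which proves (ii).

If $P$ has multiple zeros, move the $\alpha_k$ slightly to distinct points of
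the open upper half-plane. The resulting $q_j$ have bounded coefficients,
because $q_j^2$ is bounded on $\re$ by the perturbed polynomial. Since
$\rho(z)$ is continuous in the $\alpha_k$, a subsequential limit
satisfies (ii).
\end{proof}

The factor $\rho(z)$ is necessary. For $P=z^2+1$, every representation has
$\sum_j|q_j(z)|^2=1+|z|^2$, while $P(\ii)=0$.

\subsection{The case of copositive forms}

Call a real form $p$ of degree $d$ {\it regular} if it is positive on
$\re_+^2\setminus\{0\}$ and the zeros $\tau_1,\ldots,\tau_d$ of $p(1,t)$ are
distinct. Regular forms are dense in the copositive cone. Let $u^k\in\Sp$ be a
multiple of $(1,\tau_k)$. For $R>0$, denote the band
\[
E_R=\{v\in\Sp:\ R\le|v_2/v_1|<2R\}.
\]

\begin{pro}\label{pro:cop}
For every regular form $p$ of degree $d$, there are real forms $f_{g,j}$ of
degree $m_g$ such that
\begin{equation}\label{eq:cert}
p=\sum_{g\in G}g\sum_{j=0}^df_{g,j}^2
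\end{equation}
and the following properties hold for each $g\in G$:
\begin{itemize}
\item[(i)] For almost all $v\in\Sp$,
\[
\sum_j|f_{g,j}(v)|^2\le C\big(|v_1v_2|^{-1}+\sqrt d\,\big)\,p^\sharp(v).
\]
\item[(ii)] For each $R>0$, there are functions $\psi_0=1,\psi_1,\ldots,\psi_d$
on $E_R$ and homogeneous quadratic polynomials $b_0,\ldots,b_d$ on $\cx^{d+1}$
with the following property. For all unit vectors $\zeta\in\cx^{d+1}$, almost
everywhere on $E_R$,
\[
\frac gp\Big(\sum_j\zeta_jf_{g,j}\Big)^2=\sum_{k=0}^db_k(\zeta)\psi_k,\qquad
\sum_{k=0}^d|b_k(\zeta)|\le4,
\]
and $|\psi_k(v)|\le12+8|v_1v_2|/\chi(u^k,v)$ for $k\ge1$.
\end{itemize}
\end{pro}

\begin{proof}
Apply Theorem~\ref{thm:sos} to $P(z)=p(1,z^2)$, with $n=d$. Its zeros are
simple, and we number them so that $\alpha_k^2=\tau_k$. The reflection
$\alpha\mapsto-\overline\alpha$ permutes the $\alpha_k$, and it preserves
$|\alpha|$ and $|P'(\alpha)|$. Write $q_j(z)=q_j^{\rm e}(z^2)+zq_j^{\rm o}(z^2)$.
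Taking the even part of $P=\sum q_j^2$, we get
\[
p(1,t)=\sum_jq_j^{\rm e}(t)^2+t\sum_jq_j^{\rm o}(t)^2 ,
\]
with $\deg q_j^{\rm e}\le d/2$ and $\deg q_j^{\rm o}\le(d-1)/2$.
Homogenization gives \eqref{eq:cert}.

Below, $t=v_2/v_1$. Since $|u^k_1|\le|v_1|+\chi(u^k,v)$, we have
\begin{equation}\label{eq:chord}
\frac{|t|}{|t-\tau_k|}=\frac{|v_2||u_1^k|}{\chi(u^k,v)}
\le1+\frac{|v_1v_2|}{\chi(u^k,v)} .
\end{equation}

(i) For almost all $v$, we have $p(v)\neq0$ and $t=z^2$ with $y:=\IM z>0$.
Note that
\[
|q_j^{\rm e}(t)|^2+|t||q_j^{\rm o}(t)|^2
=\tfrac12\big(|q_j(z)|^2+|q_j(-\overline z)|^2\big),
\]
and that $\rho$ and $|P|$ take the same values at $z$ and $-\overline z$. By
Theorem~\ref{thm:sos}(ii) and homogeneity,
\[
|g(v)|\sum_j|f_{g,j}(v)|^2\le5|p(v)|/\rho(z).
\]
From $\frac1{z-\alpha_k}=\frac{2z}{t-\tau_k}-\frac1{z+\alpha_k}$ and
$|z+\alpha_k|\ge y$, we obtain
\[
\frac{|\overline z-\alpha_k|}{|z-\alpha_k|}\le1+\frac{2y}{|z-\alpha_k|}
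\le3+\frac{4|t|}{|t-\tau_k|} .
\]
So $1/\rho(z)\le7+4|v_1v_2|/\chi_p(v)$, by \eqref{eq:chord}. Since
$|g(v)|\ge|v_1v_2|$, it follows that
\[
\sum_j|f_{g,j}(v)|^2\le\frac{35\,|p(v)|}{|v_1v_2|}+\frac{20\,|p(v)|}{\chi_p(v)}.
\]
Now use Lemma~\ref{lem:sharp}(ii).

(ii) The function $\frac gp(\sum_j\zeta_jf_{g,j})^2$ is homogeneous of degree
zero, so it is a rational function $F(t)$, bounded at infinity. By
\eqref{eq:cert} and the Cauchy-Schwarz inequality, $|F|\le1$ on $[0,\infty)$.
Moreover, $F(z^2)=\tilde q(z)^2/P(z)$, where $\tilde q$ is the even or the odd
part of $q=\sum_j\zeta_jq_j$. With $s_k=\tilde q(\alpha_k)^2/P'(\alpha_k)$, we
thus have
\[
F(t)=F(\infty)+\sum_{k=1}^d\frac{2\alpha_ks_k}{t-\tau_k}.
\]
Let $y=\sqrt R$. Write $q=q_{\rm r}+\ii q_{\rm i}$, according to the real and
imaginary parts of $\zeta$. Then
\[
|\tilde q(\alpha)|^2\le|q_{\rm r}(\alpha)|^2+|q_{\rm i}(\alpha)|^2
+|q_{\rm r}(-\overline\alpha)|^2+|q_{\rm i}(-\overline\alpha)|^2 .
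\]
Applying \eqref{eq:res} with $x=0$ to the normalizations of $q_{\rm r}$ and
$q_{\rm i}$, we get
\begin{equation}\label{eq:sk}
\sum_k\frac{y\,|s_k|}{|\alpha_k|^2+y^2}\le\frac32 .
\end{equation}
Let $b_0$ be the mean of $F(x^2)$ for the probability density
$y/(\pi(x^2+y^2))$ on $\re$. Then $|b_0|\le1$. The mean of
$\frac{2\alpha_k}{x^2-\tau_k}=\frac1{x-\alpha_k}-\frac1{x+\alpha_k}$ is
$-2/(\alpha_k+\ii y)$. Subtracting the means gives
$F=b_0+\sum_{k\ge1}b_k\psi_k$, where
\[
b_k=\frac{2y\,s_k}{(\alpha_k+\ii y)^2},\qquad
\psi_k=\frac{(t+\ii y\alpha_k)(\alpha_k+\ii y)}{y\,(t-\tau_k)} .
\]
Each of $b_0,\ldots,b_d$ is a homogeneous quadratic polynomial in $\zeta$.
Since $|\alpha_k+\ii y|^2\ge|\alpha_k|^2+y^2$, \eqref{eq:sk} gives
$\sum_{k\ge1}|b_k|\le3$. On $E_R$ we have $y^2\le|t|<2y^2$, so
\[
|\psi_k|\le\frac{2(y+|\alpha_k|)^2}{|t-\tau_k|}
\le\frac{4(|t|+|\tau_k|)}{|t-\tau_k|}\le4+\frac{8|t|}{|t-\tau_k|}.
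\]
The bound on $\psi_k$ now follows from \eqref{eq:chord}.
\end{proof}

\section{The distance to the CP cone}\label{sc:dist}

For a regular form $p$, regard the $f_{g,j}$ in \eqref{eq:cert} as column
vectors in the orthonormal basis, and let $Q_g=\sum_jf_{g,j}f_{g,j}^T\succeq0$.
For every $\mA\in\Sd$,
\begin{equation}\label{eq:pair}
-\ip p\mA=-\sum_{g\in G}\tr\big(M_g(\mA)Q_g\big)
\le\sum_{g\in G}\tr\big(M_g(\mA)_-\,Q_g\big).
\end{equation}
We bound the trace of $Q_g$ to get \eqref{eq:main1}, and its Frobenius norm to
get \eqref{eq:main2}.

\subsection{The case of the spectral norm}

\begin{theorem}\label{thm:spec}
For all $d\ge2$ and all $\mA\in\Sd$,
\[
\tfrac12\,\eps(\mA)\le\dist_\sigma(\mA)\le C\sqrt d\;\eps(\mA).
\]
\end{theorem}

\begin{proof}
The lower bound is in Lemma~\ref{lem:easy}. For a regular form $p$, the
formula \eqref{eq:ip}, Proposition~\ref{pro:cop}(i) and
Lemma~\ref{lem:sharp}(i),(iii) give
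\[
\tr Q_g=(m_g+1)\int\sum_j|f_{g,j}|^2\,d\nu\le C\sqrt d\,\|p\|_1 .
\]
By \eqref{eq:pair},
\begin{equation}\label{eq:dual1}
-\ip p\mA\le C\sqrt d\;\eps(\mA)\,\|p\|_1 .
\end{equation}
Both sides are continuous in $p$, so this holds for all copositive $p$.

Suppose $\mA\notin\CP$. By the Hahn-Banach theorem, there is a copositive form
$p\ne0$ such that $-\ip p\mA=\dist_\sigma(\mA)$ and
$\ip p\mB\le\|\mB\|_\sigma$ for all $\mB\in\Sd$. Consider the form
\[
\mB(v)=(d+1)\int\frac{p(u)}{|p(u)|}\,(u^*v)^d\,d\nu(u).
\]
It is real, because $p$ is real and $\nu$ is invariant under conjugation. By
the reproducing property, $\ip p\mB=\|p\|_1$. Also,
$\|\mB\|_\sigma\le(d+1)\int_0^1s^{d/2}ds<2$. Hence $\|p\|_1<2$, and the upper
bound follows from \eqref{eq:dual1}.
\end{proof}

\subsection{The case of the Hilbert-Schmidt norm}

The trace estimate and $\|p\|_1\le\sqrt{d+1}\,\|p\|$ already give a factor of
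order $d$. To reach the exponent $1/2$, we show that the eigenvalues decay. The
point is that fewer than $n$ complex quadratic forms always have a common
nonzero solution in an $n$-dimensional space.

\begin{pro}\label{pro:frob}
For every regular form $p$ and each $g\in G$,
\[
\|Q_g\|_F\le C\sqrt d\,(\log d)^2\,\|p\| .
\]
\end{pro}

\begin{proof}
For a measurable set $E\subseteq\Sp$, let $T_E\succeq0$ be the Hermitian matrix
of size $d+1$ such that
\[
\zeta^*T_E\,\zeta=(d+1)\int_E\Big|\sum_j\zeta_jf_{g,j}\Big|^2d\nu .
\]
The matrix $\frac{m_g+1}{d+1}T_\Sp$ has entries $\ip{f_{g,j}}{f_{g,k}}$, so it
has the same nonzero eigenvalues as $Q_g$. Hence $\|Q_g\|_F\le\|T_\Sp\|_F$.
Let $J=\lceil\log_2d\rceil$. Partition $\Sp$ into the $2J$ bands $E_R$, with
$R=2^{-J},\ldots,2^{J-1}$, and the remaining set $E'$.

On $E'$ we have $\min(|v_1|,|v_2|)\le1/d$. Thus $\nu(E')\le2/d^2$ and
$\int_{E'}|v_1v_2|^{-1}d\nu\le C/d$. Also $p^\sharp\le24\|p\|$, by
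\eqref{eq:rep} and Lemma~\ref{lem:sharp}(i). So Proposition~\ref{pro:cop}(i)
gives
\begin{equation}\label{eq:caps}
\|T_{E'}\|_F\le\tr T_{E'}\le C\|p\| .
\end{equation}

Now let $E=E_R$ be a band, and take $b_k,\psi_k$ from
Proposition~\ref{pro:cop}(ii). Let $\Psi_k=p\,\psi_k/(g\,p^\sharp)$, so that
\begin{equation}\label{eq:Psi}
\Big(\sum_j\zeta_jf_{g,j}\Big)^2=p^\sharp\sum_{k=0}^db_k(\zeta)\Psi_k
\quad\text{on }E.
\end{equation}
By Lemma~\ref{lem:sharp}(ii) and $|g(v)|\ge|v_1v_2|$, we have
$|\Psi_0|\le C/|v_1v_2|$ and
\[
|\Psi_k(v)|\le\frac C{|v_1v_2|}+C\min\Big\{\sqrt d,\frac1{\chi(u^k,v)}\Big\}
\qquad(k\ge1).
\]
The uniform distribution of $|v_2|^2$ and of $\chi(u^k,v)^2$ gives
\[
\int_E|v_1v_2|^{-2}d\nu=\log4,\qquad
\int\min\{d,\chi(u^k,v)^{-2}\}\,d\nu=1+\log d .
\]
Hence $\|\Psi_k\|_{L^2(E)}\le C\sqrt{\log d}$ for all $k$.

Let $\lambda_1\ge\cdots\ge\lambda_{d+1}$ be the eigenvalues of $T_E$. Fix
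$n\le d+1$, and let $L\subseteq\cx^{d+1}$ be the subspace given by
Theorem~\ref{thm:CP} for $\Psi_0,\ldots,\Psi_d$. The condition
$(b_0(\zeta),\ldots,b_d(\zeta))\in L$ consists of at most $n-1$ homogeneous
quadratic equations. So it has a unit solution $\zeta$ in the complex span of
the first $n$ eigenvectors of $T_E$. By \eqref{eq:Psi}, the Cauchy-Schwarz
inequality and $\sum_k|b_k(\zeta)|\le4$,
\[
\lambda_n\le\zeta^*T_E\,\zeta
\le(d+1)\|p^\sharp\|_{L^2(E)}\Big\|\sum_kb_k(\zeta)\Psi_k\Big\|_{L^2(E)}
\le\frac{Cd\log d}{\sqrt n}\,\|p^\sharp\|_{L^2(E)} .
\]
Summing the squares over $n$, we get
$\|T_E\|_F\le Cd(\log d)^{3/2}\|p^\sharp\|_{L^2(E)}$. Therefore,
\[
\sum_R\|T_{E_R}\|_F\le Cd(\log d)^{3/2}\sqrt{2J}\,\|p^\sharp\|_{L^2(\nu)}
\le C\sqrt d\,(\log d)^2\|p\|,
\]
by Lemma~\ref{lem:sharp}(i) and \eqref{eq:ip}. Together with \eqref{eq:caps},
this proves the claim.
\end{proof}

\begin{theorem}\label{thm:HS}
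For all $d\ge2$ and all $\mA\in\Sd$,
\[
\tfrac1{\sqrt2}\,\eta(\mA)\le\dist(\mA)\le C\sqrt d\,(\log d)^2\,\eta(\mA).
\]
\end{theorem}

\begin{proof}
The lower bound is in Lemma~\ref{lem:easy}. By \eqref{eq:pair},
Proposition~\ref{pro:frob} and continuity, every copositive form $p$ satisfies
\[
-\ip p\mA\le C\sqrt d\,(\log d)^2\,\eta(\mA)\,\|p\| .
\]
Let $\mX$ be the nearest cp-approximation of $\mA$, and let $p=\mX-\mA$. The
optimality conditions say that $p$ is copositive and $\ip p\mX=0$. So
$-\ip p\mA=\|p\|^2$. Since $\|p\|=\dist(\mA)$, the upper bound follows.
\end{proof}

\section{Computing a cp-approximation}\label{sc:alg}

Theorem~\ref{thm:HS} shows that a good cp-approximation can be obtained from
eigenvalue decompositions alone. The following is the gradient method for
$\eta^2$, with a fixed step size.

\begin{alg}\label{alg}
Given $\mA\in\Sd$, set $\mA_0=\mA$ and $k=0$.
\begin{itemize}
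\item[Step~1] For each $g\in G$, compute the negative eigenvalues $-\mu_{g,j}$
of $M_g(\mA_k)$ and corresponding orthonormal eigenvectors $h_{g,j}$, viewed as
forms of degree $m_g$.
\item[Step~2] Let $\mD_k=\sum_{g,j}\mu_{g,j}\,g\,h_{g,j}^2$ and
$\mA_{k+1}=\mA_k+\frac12\mD_k$. Increase $k$ by one and return to Step~1.
\end{itemize}
\end{alg}

The passage from an error bound to linear convergence is standard \cite{BB96}.
What Theorem~\ref{thm:HS} adds is the dependence on $d$.

\begin{theorem}
The sequence $\mA_k$ of Algorithm~\ref{alg} converges to a CP tensor
$\mA_\infty$, and the following properties hold:
\begin{itemize}
\item[(i)] $\|\mA-\mA_\infty\|\le2\dist(\mA)$.
\item[(ii)] For all $k\ge0$,
\[
\|\mA_k-\mA_\infty\|\le2\exp\Big(-\frac{ck}{d(\log d)^4}\Big)\dist(\mA).
\]
\end{itemize}
\end{theorem}

\begin{proof}
For all $\mB\in\Sd$, we have
$\ip{\mD_k}\mB=\sum_g\tr(M_g(\mA_k)_-M_g(\mB))$. By Lemma~\ref{lem:easy},
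$\|\mD_k\|^2\le2\eta(\mA_k)^2$. By Theorem~\ref{thm:FNZ},
$\ip{\mD_k}{\mA_k-\mY}\le-\eta(\mA_k)^2$ for all $\mY\in\CP$. Hence
\[
\|\mA_{k+1}-\mY\|^2\le\|\mA_k-\mY\|^2-\tfrac12\eta(\mA_k)^2
\qquad(\mY\in\CP).
\]
Let $\mY_k$ be the nearest cp-approximation of $\mA_k$. Taking $\mY=\mY_k$ and
using Theorem~\ref{thm:HS}, we get
\[
\dist(\mA_{k+1})^2\le\Big(1-\frac c{d(\log d)^4}\Big)\dist(\mA_k)^2 .
\]
Moreover, all $\mA_l$ with $l\ge k$ lie within $\dist(\mA_k)$ of $\mY_k$. So
the sequence is Cauchy, its limit is CP, and
$\|\mA_k-\mA_\infty\|\le2\dist(\mA_k)$. This gives both items.
\end{proof}

\section{Examples}\label{sc:ex}

The first example shows that the factor $\sqrt d$ is necessary in
Theorems~\ref{thm:spec} and~\ref{thm:HS}. The second one shows that adding a
fixed interior point cannot give these theorems.

\begin{example}\label{ex:sharp}
For every $d\ge2$, we construct $\mA\in\Sd$ such that
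\begin{equation}\label{eq:lower}
\min\{\dist(\mA),\dist_\sigma(\mA)\}\ge\frac c{\sqrt d},\qquad
\eps(\mA)\le\eta(\mA)\le\frac Cd .
\end{equation}
Let $\ell=(x_1+x_2)/\sqrt2$, $w=(x_1-x_2)/\sqrt2$ and
$r=\lfloor(d-1)/2\rfloor$. Let $\omega$ be a nonzero real form of degree $r$
that vanishes at pairwise nonproportional vectors $v^1,\ldots,v^r$ with
positive entries.

\smallskip\noindent
{\bf Case $d$ odd:} Let $p=\ell\omega^2$, $\mX=\sum_j(v^j)^{\otimes d}$ and
$h_{x_1}=h_{x_2}=\omega$.

\smallskip\noindent
{\bf Case $d$ even:} Let $p=x_1\ell\omega^2$,
$\mX=(0,1)^{\otimes d}+\sum_j(v^j)^{\otimes d}$, $h_1=x_1\omega$ and
$h_{x_1x_2}=\omega$.

\smallskip
In both cases, $p$ is copositive, $\ip p\mX=0$, and the kernel of
$M_g(\mX)\succeq0$ is spanned by $h_g$. Consider $\mA=t\mX-p$ with $t>0$. For
all $\mY\in\CP$, we have $\ip p{\mY-\mA}\ge\|p\|^2$. So, by \eqref{eq:ip},
\[
\dist(\mA)\ge\|p\|,\qquad\dist_\sigma(\mA)\ge\|p\|^2/\|p\|_1 .
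\]
As $t\to\infty$, the smallest eigenvalue of $M_g(\mA)$ tends to
$-\ip{gh_g^2}p/\|h_g\|^2$, and all the others tend to $+\infty$.

These expressions are continuous in $\omega$, and $\omega$ can be taken
arbitrarily close to $w^r$. We evaluate them at $\omega=w^r$. Then $p$ and
$gh_g^2$ are combinations, with bounded coefficients, of the orthogonal forms
\[
w^d,\qquad\ell w^{d-1},\qquad\ell^2w^{d-2},
\]
whose squared norms are $1$, $1/d$ and $1/\binom d2$. In $p$, the coefficient
of $w^d$ is zero and that of $\ell w^{d-1}$ is at least $1/\sqrt2$. Hence
$\|p\|^2\ge1/(2d)$ and $|\ip{gh_g^2}p|\le C/d$. Moreover, $\|h_g\|^2\ge1/2$.
Since $|p|\le|\ell||w|^{d-2}$ on $\Sp$,
\[
\|p\|_1\le(d+1)\int_0^1s^{1/2}(1-s)^{(d-2)/2}ds\le C/\sqrt d .
\]
Thus \eqref{eq:lower} holds if we first take $\omega$ close to $w^r$, and then
take $t$ large.
\end{example}

\begin{example}\label{ex:slater}
Let $d=2s$ and $p=(x_1^2+x_2^2)^s$. The classical spectral factorization gives
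$p=f^2+h^2$, where $f,h$ are the real forms with $f+\ii h=(x_1+\ii x_2)^s$. In
the unitary coordinates $(x_1\pm\ii x_2)/\sqrt2$, one finds
\[
\|f\|^2+\|h\|^2=2^s,\qquad\|p\|=2^s\binom ds^{-1/2}\le Cd^{1/4}.
\]
So this certificate is exponentially larger than $p$. For every $\mX\in\Sd$,
it also gives $2^s\lambda_{\min}(M_1(\mX))\le\ip p\mX\le\|p\|\|\mX\|$, that is,
\[
\lambda_{\min}(M_1(\mX))\le\binom ds^{-1/2}\|\mX\| .
\]
Adding a multiple of an interior point $\mX$ yields the error bound constant
$\|\mX\|/\min_g\lambda_{\min}(M_g(\mX))$. This is therefore at least
$\binom ds^{1/2}$.
\end{example}

\section{Conclusion}\label{sc:con}

This paper showed that the two linear matrix inequalities of Fan, Nie and Zhou
also measure the distance from a binary tensor to the CP cone. In the spectral
norm, the best constant in the error bound has order exactly $\sqrt d$. In the
Hilbert-Schmidt norm, it lies between $c\sqrt d$ and $C\sqrt d\,(\log d)^2$.
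As a consequence, an eigenvalue iteration converges, at a rate polynomial in
$d$, to a CP tensor whose distance is at most twice the optimal one.

We do not know whether the factor $(\log d)^2$ can be removed. Another question
concerns ranks. By \cite{FNZ}, the cp-rank of a CP binary tensor of even order
equals the rank of $M_1(\mA)$. It would be interesting to find the sharp factor
by which the $(r+1)$st largest eigenvalue of this matrix controls the distance
to the tensors of cp-rank at most $r$.

\end{document}
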